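# Error-correcting list-disjunct matrices with short lists

Claude

*Autonomous unpublished manuscript*

## 1 List-disjunct matrices with short lists

A group testing design is often allowed to return a few negative items along with the positives, in the hope of saving tests. Suppose that there are at most $d$ positives among $N$ items, that fewer than $\ell$ negatives may be returned, and that up to $e_0$ tests are falsely positive and up to $e_1$ falsely negative. The lower bound of Ngo and Rudra [17, Theorem 2.17] leaves room for the list to save a factor of $\ell$ in its main term. We remove this factor for short lists. If $d\to\infty$, $N\ge d^2$ and $\ell=o(\sqrt{\ln d}/\ln\ln d)$, then the number of tests is

$$\Omega\left(\frac{d^2\ln N}{\ln d}+\frac d\ell e_0+de_1\right).$$

This is the main result (Theorem 1.6). Its order is optimal when, in addition, $N$ is polynomial in $d$. Section 2 finds the exact coefficients of the error terms for fixed $\ell\le d$ and $N\to\infty$, when the errors dominate.

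### 1.1 Error-correcting list-disjunct matrices

We identify column $j$ of a binary $t\times N$ matrix $\mathbf M$ with a set $\mathbf M^j\subseteq[t]$, and write $\mathbf M[S]=\bigcup_{j\in S}\mathbf M^j$. A nonempty subset of $\mathbf M^j$ is *private* if it lies in no other column. Our definition is the characterization given in [17, Proposition 2.4].

**Definition 1.1.** Let $N\ge d+\ell$. The matrix $\mathbf M$ is *$(d,\ell,e_0,e_1)$-list-disjunct* if, whenever $S,T\subseteq[N]$ are disjoint with $|S|\le d$ and $|T|=\ell$, and $X$ is a set of at most $e_0$ rows, some $j\in T$ satisfies $|\mathbf M^j\setminus(X\cup\mathbf M[S])|>e_1$. The least possible number of rows is denoted by $t(d,\ell,e_0,e_1,N)$.

The main theorem uses only the following consequence. Throughout this section, put

$$r:=e_1+\lfloor e_0/\ell\rfloor .$$

**Proposition 1.2.** *Let $\mathbf M$ be $(d,\ell,e_0,e_1)$-list-disjunct, and let $S,T$ be as in Definition 1.1. Then $|\mathbf M^j\setminus\mathbf M[S]|>r$ for some $j\in T$.*

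*Proof.* Otherwise, put up to $\lfloor e_0/\ell\rfloor$ elements of each set $\mathbf M^j\setminus \mathbf M[S]$ into $X$, so that at most $e_1$ remain in each. □

### 1.2 Lower bounds

#### 1.2.1 Known bounds

The closest finite bound is in [17]; see also Ngo–Porat–Rudra [16] and, without errors, De Bonis–Gąsieniec–Vaccaro [4]. We state it in a range that contains ours.

**Theorem 1.3** (Theorem 2.17 in [17])**.** *For $d\ge4$, $\ell\le\sqrt d$ and $N\ge d^2$,*

$$t(d,\ell,e_0,e_1,N)=\Omega\left(\frac{d^2\ln N}{\ell\ln d}+e_0+de_1\right).$$

Constants are usually compared through the rate

$$R_\ell(d):=\limsup_{N\to\infty}\frac{\log_2N}{t(d,\ell,0,0,N)}.$$

**Theorem 1.4** (D'yachkov–Rykov [5] for $\ell=1$; D'yachkov–Vorobyev–Polyanskii–Shchukin [8])**.** *For fixed $\ell$ and $d\to\infty$,*

$$R_\ell(d)\le(2\ell+o(1))\frac{\log_2d}{d^2}.$$

For $\ell=1$, the point where pooling starts to beat individual testing is now known asymptotically. Following Huang–Liu [12], Hu–Zhang [11] proved that $t(d,1,0,0,N)\ge\min\{N,(d+1)^2\}$. We know of no earlier bound for lists that avoids the loss of a factor of order $\ell$ seen in Theorems 1.3 and 1.4.

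#### 1.2.2 Our bounds

Counting private subsets shows that a typical column can be covered about $h=\ln N/\ln d$ elements at a time. Covering $\ell$ columns separately costs $\ell$ times as much, which explains the loss. We will instead find covering columns that each take $h$ elements from *every one* of the $\ell$ columns, with almost no overlap between them.

Several ingredients are borrowed. Deleting heavy columns goes back to Bassalygo (see [6]) and to [5]. Private subsets come from [9, 10], and our initial trimming resembles Ruszinkó's compression [19]. Claim 1 below is an entropy-decrement argument in the spirit of correlation rounding [18]. Resampling a hidden object from its posterior is the planting trick [1], used for the spread lemma in [15]. The coupling in Claim 4 is a one-sided form of Marton's [14].

From now on, $L:=\lceil\ln d\rceil$ and $h':=\max\{1,\lfloor h/2\rfloor\}$, so that $h'\ge h/3$. Entropy $H$ and mutual information $I$ use natural logarithms.

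**Lemma 1.5.** *For every $\eta\in(0,1/4]$ there are $c,d_0>0$ with the following property. Let $d,\ell,h,D$ be positive integers with*

$$d\ge d_0,\qquad \ell\le \frac{c\sqrt{\ln d}}{\ln\ln d},\qquad \eta d\le D\le d.$$

*Let $\mathbf M$ have $t\le Lhd^2$ rows, and let $\mathcal J$ be a set of at least $d^{(1+\eta)h}$ of its columns. For each $j\in\mathcal J$, let $B_j\subseteq\mathbf M^j$ have size at most $(1-3\eta)hD$ and contain no private subset of $\mathbf M^j$ of size at most $h'$.*

*Then there are disjoint column sets $T\subseteq\mathcal J$ and $S$, with $|T|=\ell$ and $|S|\le D$, such that $B_j\subseteq\mathbf M[S]$ for all $j\in T$.*

*Proof.* Take $c=\eta^{3/2}/400$. All estimates below hold once $d$ is large in terms of $\eta$ alone. In particular, $\ell^2\le L$ and $\ell^2\ln^2L\le2c^2\ln d$. Put $v=h\lfloor D/L^2\rfloor$, so that

$$hd/L^3\le hD/(2L^2)\le v\le hD/L^2 .$$

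We first trim each $B_j$ to a *core* $C_j$, in two steps.

1. While some column $i\ne j$ contains more than $Lh$ elements of the current set, remove those elements and call $i$ a *helper* of $j$. This happens at most $D/L$ times.
2. If fewer than $Lv$ elements remain, remove them all. Otherwise remove fewer than $v$ elements to make the size a multiple of $v$. Call the elements removed in this step *loose*. There are at most $hD/L$ of them.

Also, for each nonempty subset of $B_j$ of size at most $h'$, choose another column containing it and call that column a helper of $j$. Let $\mathcal H_j$ consist of $j$ and all its helpers. Then

$$|\mathcal H_j|\le1+D/L+(9d)^{h'}\le(10d)^h .$$

Call a tuple $(j_1,\dots,j_\ell)$ *separated* if $j_{s'}\notin\mathcal H_{j_s}$ for all $s\ne s'$.

Suppose that $T$ is the set of entries of a separated tuple and that $S_0$ is disjoint from $T$. Put $u=\sum_{j\in T}|C_j\setminus\mathbf M[S_0]|$. Add to $S_0$ the helpers from step 1. Then use helpers to cover the loose elements and the uncovered core elements, $h'$ at a time. The resulting set avoids $T$, covers $B_j$ for every $j\in T$, and has size at most

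$$|S_0|+3u/h+4\ell D/L+\ell\le|S_0|+3u/h+\eta D.$$

It is therefore enough to find such $T$ and $S_0$ with

$$|S_0|+3u/h\le(1-\eta)D. \tag{1}$$

Each core has size $mv$, where $m=0$ or $L\le m\le2L^2$. Choose $\mathcal F\subseteq\mathcal J$ of size at least $d^{(1+\eta)h}/(2L^2)$ on which $m$ is constant.

If $m=0$, take $S_0=\emptyset$. A separated tuple exists because a uniformly random tuple from $\mathcal F$ fails with probability at most $\ell^2(10d)^h/|\mathcal F|<1$. So assume $m\ge L$, and put $w=mv$. We have

$$hd/L^2\le Lv\le w\le hd,\qquad t/w\le L^3d,\qquad |C_i\cap C_j|\le Lh\quad(i\ne j). \tag{2}$$

For a distribution $\nu$ on $\mathcal F$, write $\|\nu\|=\max_j\nu(j)$. Let $\Phi(\nu)$ be the entropy of the sequence obtained by drawing $j$ from $\nu$ and then drawing a uniform member of $C_j^h$. Clearly $h\ln w\le\Phi(\nu)\le h\ln t$. Put $\gamma=28\ln L/(\eta\ln d)$.

**Claim 1.** There is a distribution $\mu$ on $\mathcal F$ with $\|\mu\|\le d^{-(1+\eta/2)h}$ such that $\Phi(\nu)\ge\Phi(\mu)-\gamma\ln K$ whenever $\|\nu\|\le K\|\mu\|$ and $1\le K\le d^{\eta h/2}$.

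Using this $\mu$, draw a *center* $J_0$ from $\mu$. Given $J_0$, do the following independently for each $s\in[\ell]$.

- Draw $A_s$ uniformly from $C_{J_0}^h$. Write $q(\alpha)=\mathrm{Prob}[A_s=\alpha]$ for its unconditional law.
- Given $A_s=\alpha$, let $J_s=j$ with probability $\mu(j)w^{-h}\mathbf 1[\alpha\in C_j^h]/q(\alpha)$.
- Append to $A_s$ another $k=\lceil v/L\rceil$ independent uniform elements of $C_{J_s}$, called *padding*. Shuffle the $h+k$ entries uniformly to get a sequence $X_s$.

Put $O_s=(J_s,X_s)$, $\mathbf J=(J_1,\dots,J_\ell)$ and $T=\{J_1,\dots,J_\ell\}$. The pair $(J_s,A_s)$ has the same law as $(J_0,A_s)$. Hence, given $J_s$ alone, $A_s$ is uniform on $C_{J_s}^h$.

**Claim 2.** For each $s$ there is an event $G_s$, determined by $(J_0,A_s,O_s)$, which implies $J_s\ne J_0$, fails with probability at most $3L^{-4}$, and satisfies

$$\mathrm{Prob}[G_s,\ O_s=o\mid J_0=j]\le L^{16h}\,\mathrm{Prob}[O_s=o] \tag{3}$$

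for all $o$ and all $j$ with $\mu(j)>0$. Moreover, $\mathbf J$ is separated with probability at least $3/4$.

**Claim 3.** Let $Z_s=(O_{s'})_{s'\ne s}$. Then $I(A_s;Z_s)\le\eta^2h/(50\ell)$.

**Claim 4.** Let $n=\lceil v/((1-\eta)h)\rceil$. Jointly with $\mathbf J$, one can generate a set $S^*$ of at most $n$ columns outside $T$, and sets $P_s\subseteq C_{J_s}$, with two properties. Given $\mathbf J$, the $P_s$ are independent uniform $v$-subsets of their cores. Also,

$$\mathrm E\sum_{s=1}^\ell|P_s\setminus\mathbf M[S^*]|\le\eta v/20 .$$

We deduce (1) first and then return to the claims. Given $\mathbf J$, partition each $C_{J_s}$ into $m$ ordered parts of size $v$, uniformly and independently. For each $b\in[m]$, the tuple of $b$th parts has the same conditional law as $(P_1,\dots,P_\ell)$. Draw $S^*_b$ from the conditional law of $S^*$ given $\mathbf J$ and this value of the tuple. Let $S_0=\bigcup_bS_b^*$.

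By Claim 4, the quantity $u=\sum_s|C_{J_s}\setminus\mathbf M[S_0]|$ has mean at most $\eta w/20$. By Markov's inequality and Claim 2, some outcome has $\mathbf J$ separated and $u\le\eta w/10$. Since $w\le(1-3\eta)hD$, this outcome satisfies

$$|S_0|+\frac{3u}h\le\frac{w}{(1-\eta)h}+m+\frac{3\eta D}{10}\le(1-2\eta)D+2L^2+\frac{3\eta D}{10}\le(1-\eta)D .$$

This is (1).

*Proof of Claim 1.* Call $\nu$ *admissible* if $\|\nu\|\le d^{-h}$. For admissible $\nu$, take two independent copies of the sequence defining $\Phi(\nu)$. Distinguishing whether they come from the same column, and using (2), we see that they coincide with probability at most

$$\left(\frac{Lh}{w^2}\right)^h+\frac1{(dw)^h}\le2\left(\frac{Lh}{w^2}\right)^h\le2\left(\frac{L^6}t\right)^h\le\left(\frac{L^7}{t}\right)^h .$$

Entropy is at least the negative logarithm of the collision probability. Thus $\Phi(\nu)\ge h\ln t-7h\ln L$.

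The admissible distributions form a compact set containing the uniform distribution. Let $\mu$ minimize $\Phi(\nu)+\gamma\ln\|\nu\|$ on this set. Comparison with the uniform distribution gives $\gamma\ln(|\mathcal F|\,\|\mu\|)\le7h\ln L$, so

$$\|\mu\|\le d^{\eta h/4}/|\mathcal F|\le d^{-(1+\eta/2)h}.$$

Every $\nu$ in the claim is therefore admissible, and the asserted inequality follows from minimality.

*Proof of Claim 2.* Let $G_s$ be the event that

(i) $q(A_s)\ge L^{-4}t^{-h}$,

(ii) $J_s\ne J_0$, and

(iii) at most $2L^4h$ entries of $X_s$ lie in $C_{J_0}$.

There are at most $t^h$ sequences, so (i) fails with probability at most $L^{-4}$. Given $A_s$, the columns $J_0$ and $J_s$ are independent and identically distributed. Hence

$$\mathrm{Prob}[J_s=J_0]\le\sum_\alpha\max_j\mathrm{Prob}[J_0=j,A_s=\alpha]\le\|\mu\|(t/w)^h\le(L^3d^{-\eta/2})^h\le L^{-4}.$$

Given any distinct values of $J_0$ and $J_s$, the count in (iii) has mean at most $h+kLh/w\le2h$, by (2). So the probability that (ii) holds and (iii) fails is at most $L^{-4}$.

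For $\alpha\in C_j^h$, Bayes' rule gives

$$\mathrm{Prob}[A_s=\alpha,O_s=o\mid J_0=j]=\frac{w^{-h}}{q(\alpha)}\,\mathrm{Prob}[A_s=\alpha\mid O_s=o]\,\mathrm{Prob}[O_s=o].$$

Given $J_s$, all $h+k$ entries are independent and uniform before shuffling. Thus, given $O_s$, the positions of $A_s$ in $X_s$ are $h$ uniformly random distinct positions. If $j$ and $o$ satisfy (iii), it follows that

$$\mathrm{Prob}[A_s\in C_j^h\mid O_s=o]\le(2L^4h/k)^h\le(2L^8/d)^h,$$

where we used $k\ge hd/L^4$. Summing over the $\alpha$ that satisfy (i) proves (3), because

$$L^4(t/w)^h(2L^8/d)^h\le L^4(2L^{11})^h\le L^{16h}.$$

Finally, let $s\ne s'$. By (3), $\mathrm{Prob}[G_{s'},J_{s'}=i\mid J_0]\le L^{16h}\mu(i)$. Conditional independence given $J_0$ now yields

$$\mathrm{Prob}[J_{s'}\in\mathcal H_{J_s}]\le3L^{-4}+L^{16h}\|\mu\|(10d)^h\le4L^{-4}.$$

A union bound over at most $\ell^2\le L$ pairs finishes the claim.

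*Proof of Claim 3.* There is nothing to prove if $\ell=1$. Otherwise let $G=\bigcap_{s'\ne s}G_{s'}$, and let $Q$ be the product of the marginal laws of the $O_{s'}$ with $s'\ne s$. Multiplying the inequalities (3) gives

$$\mathrm{Prob}[J_0=j,\ Z_s=z,\ G]\le L^{16h\ell}\mu(j)Q(z).$$

Call $z$ *ordinary* if $\mathrm{Prob}[Z_s=z,G]>L^{-3}Q(z)$. Let $G'$ be the event that $G$ holds and $Z_s$ is ordinary. It fails with probability at most $3\ell L^{-4}+L^{-3}\le2L^{-3}$.

Let $\nu$ be the conditional law of $J_0$ given $(Z_s,\mathbf 1_{G'})$. Given $J_0$, the sequence $A_s$ is independent of this pair. Therefore

$$H(A_s\mid Z_s)\ge H(A_s\mid Z_s,\mathbf 1_{G'})=\mathrm E\,\Phi(\nu).$$

On $G'$ we have $\|\nu\|\le L^{19h\ell}\|\mu\|$, and Claim 1 applies because $L^{19h\ell}\le d^{\eta h/2}$. Off $G'$ we use $\Phi(\mu)-\Phi(\nu)\le h\ln(t/w)\le2hL$. As $H(A_s)=\Phi(\mu)$, we obtain

$$I(A_s;Z_s)\le19\gamma h\ell\ln L+\frac{4h}{L^2}\le\frac h\ell\left(\frac{1064c^2}\eta+\frac4L\right)\le\frac{\eta^2h}{50\ell}.$$

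*Proof of Claim 4.* Given $\mathbf J$, draw $n$ independent copies $(J_0^i,A_1^i,\dots,A_\ell^i)$ from the conditional law of $(J_0,A_1,\dots,A_\ell)$. Put $S^*=\{J_0^1,\dots,J_0^n\}\setminus T$. Note that column $J_0^i$ contains all entries of all the sequences $A_1^i,\dots,A_\ell^i$.

For each $s$, concatenate $A_s^1,\dots,A_s^n$ with $k$ fresh padding elements from $C_{J_s}$, and shuffle uniformly. Call the result $W_s$. Since $nh\le2v$, its length $nh+k$ is at most $3v$.

We first show that the $W_s$ have nearly the largest possible joint entropy. Write $W_{<s}=(W_1,\dots,W_{s-1})$. Let $E^i$ record all copies other than the $i$th, together with the positions of their entries in $W_{<s}$. Conditioning on the shuffle of $W_s$, and then using the chain rule, gives

$$H(W_s\mid\mathbf J,W_{<s})\ge k\ln w+\sum_{i=1}^nH(A_s^i\mid\mathbf J,W_{<s},E^i).$$

Delete from $W_{<s}$ the positions recorded in $E^i$, and call the remaining sequences $X^i_{<s}$. Given $E^i$, these determine $W_{<s}$ and conversely. Given $\mathbf J$, the pair $(A_s^i,X^i_{<s})$ is independent of $E^i$ and has the law of $(A_s,X_{<s})$. So each summand equals

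$$H(A_s\mid\mathbf J,X_{<s})\ge H(A_s\mid J_s,Z_s)=h\ln w-I(A_s;Z_s\mid J_s)\ge h\ln w-I(A_s;Z_s).$$

The last step holds because $J_s$ and $Z_s$ are independent given $A_s$. Summing over $s$ and applying Claim 3, we get

$$\Delta:=\ell(nh+k)\ln w-H(W_1,\dots,W_\ell\mid\mathbf J)\le\eta^2nh/50\le\eta^2v/25. \tag{4}$$

Next, read the entries of $W_1,\dots,W_\ell$ in order. For an entry $x$ of $W_s$, let $\pi$ be its law given $\mathbf J$ and all earlier entries. Using fresh randomness, couple $x$ maximally with a symbol $y$ which takes each value in $C_{J_s}$ with probability $(1-\eta)/w$ and is blank with probability $\eta$. The conditional law of $y$ does not depend on the earlier entries or symbols. Hence the symbols $y$ are independent given $\mathbf J$.

Call the position a *mismatch* if $y$ is neither blank nor equal to $x$. The function $\phi(z)=z\ln z-z+1$ is nonnegative, and $\phi(z)\ge(1-z)^2/2$ on $[0,1]$. Hence $(1-\eta-z)_+\le\phi(z)/(2\eta)$ for all $z\ge0$. The conditional probability of a mismatch is thus

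$$\sum_{a\in C_{J_s}}\left(\frac{1-\eta}w-\pi(a)\right)_+\le\frac1{2\eta w}\sum_{a\in C_{J_s}}\phi(w\pi(a))=\frac{\ln w-H(\pi)}{2\eta}.$$

By the chain rule and (4), the expected number of mismatches is at most $\Delta/(2\eta)\le\eta v/50$.

Let $\Gamma_s$ be the set of nonblank symbols attached to $W_s$. If $|\Gamma_s|\ge v$, let $P_s$ be a uniform $v$-subset of $\Gamma_s$. Otherwise let $P_s$ be a uniform $v$-subset of $C_{J_s}$ containing $\Gamma_s$. By symmetry, the $P_s$ are independent uniform $v$-subsets given $\mathbf J$.

The number of nonblank symbols attached to $W_s$ is binomial, with mean at least $v$ and variance at most $3v$. The expected number of equal pairs among them is at most $(3v)^2/(2w)\le5v/L$. Consequently

$$\mathrm E|P_s\setminus\Gamma_s|\le\sqrt{3v}+5v/L\le6v/L .$$

An element of $\Gamma_s$ outside $\mathbf M[S^*]$ must come from a mismatch, from a padding position, or from a copy whose center lies in $T$. There are $\ell k$ padding positions. By Claim 2, each center lies in $T$ with probability at most $3\ell L^{-4}$. Altogether,

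$$\mathrm E\sum_s|P_s\setminus\mathbf M[S^*]|\le\frac{\eta v}{50}+\frac{6\ell v}L+\ell k+\frac{3\ell^2nh}{L^4}=\frac{\eta v}{50}+O\left(\frac v{\sqrt L}\right)\le\frac{\eta v}{20}.$$

This proves Claim 4 and the lemma. □

**Theorem 1.6.** *For every $\epsilon\in(0,1)$ there are $c,d_0>0$ such that the following holds. Suppose that $d\ge d_0$, $N\ge d^2$ and $1\le\ell\le c\sqrt{\ln d}/\ln\ln d$. Then, for all integers $e_0,e_1\ge0$,*

$$t(d,\ell,e_0,e_1,N)\ge(1-\epsilon)\left(\frac{d^2}2\left\lfloor\frac{\ln N}{(1+\epsilon)\ln d}\right\rfloor+d\left\lfloor\frac{e_0}\ell\right\rfloor+de_1\right).$$

*Proof.* Let $h=\lfloor\ln N/((1+\epsilon)\ln d)\rfloor\ge1$ and $\eta=\epsilon/4$, and take $c$ from Lemma 1.5. Suppose that a $(d,\ell,e_0,e_1)$-list-disjunct matrix has

$$t<(1-\epsilon)(hd^2/2+dr) \tag{5}$$

rows. To *peel* a column is to delete it together with all the rows it contains. After $d-D$ peelings, the conclusion of Proposition 1.2 holds in the remaining matrix for all $|S|\le D$.

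In particular, we could peel $d$ successive columns of size greater than $r$, so $t\ge dr$. For large $d$, this and (5) force $r\le(L-1)hd$. Hence $t\le Lhd^2$.

Start again from the original matrix. For $D=d,d-1,\dots,\lceil\eta d\rceil$, try to peel a column whose current size exceeds $(1-3\eta)hD+r$. If every attempt succeeds, then

$$t\ge(1-3\eta)(1-\eta^2)\frac{hd^2}2+(1-\eta)dr\ge(1-\epsilon)\left(\frac{hd^2}2+dr\right),$$

contrary to (5). So the process stops at some $D\ge\eta d$. Let $\mathbf M$ now denote the remaining matrix, which has at least $N-d$ columns.

Obtain $B_j$ by removing $\min\{r,|\mathbf M^j|\}$ elements from $\mathbf M^j$, taking private elements first. Then $|B_j|\le(1-3\eta)hD$. Call $j$ *exceptional* if $B_j$ contains a private subset of size at most $h'$. We check that at most $N/2$ columns are exceptional.

- If $h=1$, an exceptional column has at least $r+1$ private elements. By (5), there are at most $t/(r+1)\le d^2/2\le N/2$ such columns.
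- If $h\ge2$, then $h'\le h/2$. Different columns have different private subsets, so the number of exceptional columns is at most
$$\sum_{i\le h'}\binom ti\le(9Ld^2)^{h/2}\le d^{(1+\epsilon)h}/2\le N/2 .$$

At least $N/2-d\ge d^{(1+\eta)h}$ columns are therefore not exceptional. Apply Lemma 1.5 to them. We get disjoint $S,T$ with $|S|\le D$, $|T|=\ell$, and $|\mathbf M^j\setminus\mathbf M[S]|\le r$ for all $j\in T$. This contradicts Proposition 1.2. □

Part (a) of the next corollary replaces the constant $2\ell$ in Theorem 1.4 by $2$. Part (b) says that, up to $N=d^2$, a short list saves at most a factor of $2+o(1)$ over individual testing.

**Corollary 1.7.** *Let $d\to\infty$ and $\ell=o(\sqrt{\ln d}/\ln\ln d)$.*

*(a) We have $R_\ell(d)\le(2+o(1))\log_2d/d^2$.*

*(b) If $d+\ell\le N\le d^2$, then $t(d,\ell,0,0,N)\ge(1/2-o(1))N$.*

*Proof.* For (a), let $N\to\infty$ in Theorem 1.6 and note that $\epsilon$ is arbitrary. For (b), apply the theorem with $\lfloor\sqrt N\rfloor$ in place of $d$. This number lies between $\lfloor\sqrt d\rfloor$ and $d$, so the matrix is still list-disjunct and the condition on $\ell$ still holds. □

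**Remark 1.8.** By [17, Proposition 2.6], every $(d,\ell,e_0,e_1)$-list-separable matrix is $(d-1,\ell,e_0,e_1)$-list-disjunct. Thus Theorem 1.6, with $d-1$ in place of $d$, applies whatever decoder is used.

### 1.3 A matching upper bound

When $N$ is polynomial in $d$, the construction of Kautz and Singleton [13] meets our bound up to a constant factor.

**Corollary 1.9.** *Fix an integer $a\ge2$. If $d\to\infty$, $\ell=o(\sqrt{\ln d}/\ln\ln d)$ and $d^2\le N\le d^a$, then*

$$t(d,\ell,e_0,e_1,N)=\Theta_a\left(d^2+\frac d\ell e_0+de_1\right).$$

*Proof.* The lower bound is Theorem 1.6. For the upper bound, choose a prime $q$ with $4ad\le q\le8ad$. As columns, take the graphs in $\mathbb F_q^2$ of $N$ distinct polynomials of degree less than $a$. Among any $d+\ell\le2d$ columns, each has at least $q-2ad\ge q/2$ rows that lie in none of the others.

Repeat every row $\lceil2(r+1)/q\rceil$ times, which gives $O_a(d^2+dr)$ rows. Given $S,T,X$ as in Definition 1.1, each $j\in T$ now has at least $r+1$ rows lying in no other column of $S\cup T$. These $\ell$ row sets are disjoint, so $X$ meets one of them in at most $\lfloor e_0/\ell\rfloor$ rows. That set keeps more than $e_1$ rows. □

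## 2 The error terms

We now turn to the coefficients of $e_0$ and $e_1$, and no longer require the list to be short. For $m\in[\ell]$, define

$$\beta_m:=\max_{0\le p\le1}\ (1-p)^d\sum_{i=1}^\ell\binom\ell ip^i(1-p)^{\ell-i}\min\{i,m\},\qquad \tau:=\min_{m\in[\ell]}\frac{me_0+\ell e_1}{\beta_m}.$$

### 2.1 Lower bounds

#### 2.1.1 Known bounds

Cheraghchi [3] showed that $t\ge d(e_0+1)/\ell$; see [17, Corollary 2.11]. For $\ell=1$, D'yachkov–Rykov–Rashad [7] proved that the rate vanishes when the fraction of errors reaches $d^d/(d+1)^{d+1}$, which is $\beta_1$ in that case.

The use of Ramsey's theorem to locate such thresholds is due to Blinovsky [2], and was extended to general adversarial channels by Zhang–Budkuley–Jaggi [21]. We follow this method. We also use the theorem of Ryll-Nardzewski [20]: if all infinite subsequences of an infinite random binary sequence have the same law, then that law is a mixture of i.i.d. Bernoulli laws.

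#### 2.1.2 Our bounds

**Theorem 2.1.** *Fix $d,\ell\ge1$ and $\epsilon\in(0,1)$. There is an $N_0$ such that $t(d,\ell,e_0,e_1,N)\ge(1-\epsilon)\tau$ for all $N\ge N_0$ and all $e_0,e_1\ge0$.*

*Proof.* Suppose there is a sequence of counterexamples with $N\to\infty$. No $\ell+1$ columns of a list-disjunct matrix are equal, so $t\to\infty$. Also $e_0,e_1<t$. Passing to a subsequence, assume that $e_0/t\to\alpha_0$ and $e_1/t\to\alpha_1$. Then

$$\beta_m\le(1-\epsilon)(m\alpha_0+\ell\alpha_1)\qquad\text{for all }m\in[\ell]. \tag{6}$$

The *profile* of a tuple of columns is the law of its entries in a uniformly random row. By Ramsey's theorem, for every $n$, all sufficiently late matrices contain $n$ columns with the following property. For each $k\le n$, any two increasing $k$-tuples of these columns have profiles within $1/n$ in total variation.

Along a diagonal subsequence, the profiles converge to the marginals of an infinite binary sequence whose subsequences all have the same law. By [20], this law is a mixture of i.i.d. Bernoulli($p$) laws, with some mixing measure $\lambda$.

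Let $S$ be the first $d$ selected columns and $T$ the next $\ell$. The fraction of rows that avoid $S$ and have exactly $i$ ones in $T$ tends to

$$f_i=\int(1-p)^d\binom\ell ip^i(1-p)^{\ell-i}\,d\lambda(p).$$

In the limit, these rows are equally divided among the $\binom\ell i$ patterns. By definition, $\sum_if_i\min\{i,m\}\le\beta_m$ for every $m$.

If $\sum_{i\ge1}f_i<\alpha_0$, then $X=\mathbf M[T]\setminus\mathbf M[S]$ eventually violates Definition 1.1. So assume $\alpha_0\le\sum_{i\ge1}f_i\le\beta_1$. Since $\beta_1>0$, inequality (6) with $m=1$ forces $\alpha_1>0$. Choose $m\in[\ell]$ and $\theta\in[0,1]$ with

$$\theta f_m+\sum_{i>m}f_i=(1-\epsilon)\alpha_0,$$

taking $m=\ell$ and $\theta=0$ if $\alpha_0=0$.

Among the rows outside $\mathbf M[S]$, put into $X$ all those with more than $m$ ones in $T$. For each pattern with exactly $m$ ones, also put in a $\theta$ fraction of its rows, rounded down. Eventually $|X|\le e_0$. For each $j\in T$, inequality (6) gives

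$$\frac{|\mathbf M^j\setminus(X\cup\mathbf M[S])|}t\longrightarrow\frac1\ell\left(\sum_if_i\min\{i,m\}-(1-\epsilon)m\alpha_0\right)\le(1-\epsilon)\alpha_1 .$$

So eventually every column of $T$ keeps at most $e_1$ rows, a contradiction. □

### 2.2 Probabilistic upper bounds

The construction is the standard Bernoulli one. A single statistic handles all choices of $X$ at once, which avoids the union bound over $X$ in [17, Section 2.5].

**Theorem 2.2.** *Let $\ell\le d$, $N\ge d+\ell$, $m\in[\ell]$ and $\delta\in(0,1)$. Then*

$$t(d,\ell,e_0,e_1,N)\le\frac1{\beta_m}\left(\frac{me_0+\ell e_1}{1-\delta}+\frac{4md}{\delta^2}\ln\frac{\mathrm eN}d\right)+1 .$$

*Proof.* Let $t$ be the integer part of the right-hand side, and let $p$ attain $\beta_m$. Set each entry of $\mathbf M$ to $1$ independently with probability $p$.

It suffices to consider disjoint $S,T$ with $|S|=d$ and $|T|=\ell$. Let $Y$ be the sum, over the rows outside $\mathbf M[S]$, of the number of ones in $T$ capped at $m$. If some $X$ violates Definition 1.1 for this pair, then the rows in $X$ contribute at most $me_0$ to $Y$, and the other rows contribute at most $\ell e_1$. In that case $Y\le(1-\delta)t\beta_m$.

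Now $Y$ is a sum of independent variables in $[0,m]$, and its mean is $t\beta_m$. By Chernoff's inequality, the pair fails with probability at most

$$\exp\left(-\frac{\delta^2t\beta_m}{2m}\right)<\left(\frac{\mathrm eN}d\right)^{-2d}.$$

There are at most $\binom Nd\binom N\ell\le(\mathrm eN/d)^{2d}$ pairs, so some matrix has no failing pair. □

**Corollary 2.3.** *Let $\ell\le d$ and $N\ge d+\ell$.*

*(a) We have $t(d,\ell,e_0,e_1,N)=O\big((d^2/\ell)\ln(\mathrm eN/d)+(d/\ell)e_0+de_1\big)$.*

*(b) If $d$ and $\ell$ are fixed, $N\to\infty$ and $\ln N=o(e_0+e_1)$, then $t(d,\ell,e_0,e_1,N)=(1+o(1))\tau$.*

*Proof.* The choice $p=1/(2d)$ shows that $\beta_1\ge\ell/(8d)$. Part (a) follows with $m=1$ and $\delta=1/2$. For (b), take the $m$ attaining $\tau$, let $\delta\to0$ slowly, and combine with Theorem 2.1. □

Part (a) removes the logarithmic factors from the coefficient of $e_0$ in [17, Theorem 2.19(b)]. It also shows that some restriction on $\ell$ is necessary in Theorem 1.6, whose error-free bound is false when $\ell/\ln d\to\infty$ with $\ell\le d$. Two gaps remain.

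**Open Problem 2.4.** Does Theorem 1.6 hold, up to a constant factor, for all $\ell\le\ln d$?

**Open Problem 2.5.** For fixed $\ell$ and large $d$, the rate $R_\ell(d)$ lies between $\Omega(\ell/d^2)$ and $(2+o(1))\log_2d/d^2$. What is its order? The case $\ell=1$ is the classical problem on disjunct matrices, which we do not settle.
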